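\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage[T1]{fontenc}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\Hb}{\overline{H}}
\newcommand{\Cvl}{C_{0,\mathrm{VL}}}
\newcommand{\Cbl}{C_{0,\mathrm{BL}}}

\begin{document}

\title{Zero-Error Variable-Length Coding Over State-Dependent Channels With Unequal Side Information and General Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}
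\maketitle

\begin{abstract}
We study zero-error variable-length coding over finite memoryless channels with i.i.d.\ states when the transmitter need not see what the receiver sees. Both parties are required to know when the transmission ends. We give a single-letter necessary and sufficient condition for the capacity to be positive. It allows different partial state information at the two ends (strictly causal, causal, or non-causal at the transmitter) and feedback that is noisy, incomplete, or coded by the receiver. For uncoded feedback we also determine the capacity under two structural hypotheses. These hold, in particular, when the output is fed back noiselessly and only the decoder knows the state, a case left open by Kova\v{c}evi\'c, Wang, and Tan. The formula involves complementary graph entropy. In the decoder-only case it becomes single-letter if there are at most four inputs or at most four states, and it shows that a positive zero-error capacity can be strictly smaller than the vanishing-error capacity.
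\end{abstract}

\section{Introduction}

\IEEEPARstart{A}{} retransmission protocol can remove errors altogether, provided that the two parties can agree on when a message has got through. With noiseless feedback over a discrete memoryless channel (DMC) this agreement is easy to reach, because the transmitter can reproduce every decision of the receiver. The zero-error capacity under variable-length coding is then positive exactly when some output is possible for one input and impossible for another, and in that case it equals the Shannon capacity \cite{burnashev,massey}.

Kova\v{c}evi\'c, Wang, and Tan \cite[Thm.~2]{kwt} extended this result to state-dependent DMCs (SD-DMCs). For eight patterns of state information they found when the zero-error capacity is positive, and showed that it then equals the vanishing-error capacity. In all eight, the transmitter knows everything that the receiver knows.

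Many systems lack this property. The receiver may measure a fading state that is hidden from the transmitter, the two ends may observe different parts of the state, or the return link may be noisy. For state information at the decoder only, \cite{kwt} gives a sufficient condition for positivity and asks for the exact condition and for the capacity. It also asks what happens under noisy, incomplete, or coded feedback. Here we settle positivity in one model containing all these situations, and we find the capacity for a class of channels that includes the decoder-only case.

\subsection{The Channel Model, Definitions, and Notation}

All alphabets are finite and logarithms are to base two. An i.i.d.\ sequence $A^\infty=(A_1,A_2,\ldots)$, whose law $P_A$ has full support on $\cA$, is shown to the transmitter in advance. In slot $n$ the transmitter sends $X_n\in\cX$ and the receiver sends $U_n\in\cU$. The transmitter then observes $Z_n\in\cZ$ and the receiver observes $R_n\in\cR$, according to a memoryless law
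\[
 K(z,r\,|\,a,x,u).
\]
We regard $\cZ$ and $\cR$ as disjoint. If $|\cU|=1$, the feedback is called \emph{uncoded} and $u$ is dropped from the notation.

\begin{definition}\label{def:code}
Let $M$ be uniform on a finite set $\cM$. A \emph{zero-error code} of average length at most $\ell$ consists of rules
\[
 X_n=f_n(M,Z^{n-1},A^\infty),\quad U_n=h_n(R^{n-1}),\quad n\ge1,
\]
a random time $\tau$ with $\mathbb{E}[\tau]\le\ell$, and a decoder $g$ with $g(R^\tau)=M$ almost surely. Both parties must recognize $\tau$: up to null sets, the event $\{\tau=n\}$ is determined by $(M,Z^n,A^\infty)$ and is also determined by $R^n$. The code has \emph{bounded length} if $\tau$ is bounded.

In a \emph{relaxed code} only the transmitter has to recognize $\tau$. The receiver outputs $M$, almost surely correctly, at a stopping time $\tau'\le\tau$ of its own.
\end{definition}

The capacity $\Cvl$ is the upper limit, as $\ell\to\infty$, of the best rate $\frac1\ell\log|\cM|$ of a zero-error code. The capacity $\Cbl$ is defined likewise for bounded-length codes. If $|\cA|=1$, concatenation shows that these are also the suprema of the rates of all such codes. Relaxed codes express the weaker demand, discussed in \cite[Sec.~V]{kwt}, that the transmitter be sure of success before it stops.

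Consider now an SD-DMC $W(y|x,s)$ with i.i.d.\ states of law $Q>0$ and noiseless feedback of $Y$. Suppose that the encoder is told a function $S'$ of the state and the decoder is told a function $B$ of the state. Noisy state observations are covered by making them part of the state. We take $|\cU|=1$ and $R=(Y,B)$, and proceed as follows.
\begin{itemize}
\item If $S'$ is known strictly causally, let $|\cA|=1$ and $Z=(Y,S')$.
\item If $S'$ is known causally, do the same, but let the inputs be the maps from the values of $S'$ to $\cX$ (Shannon strategies \cite{shannon58}).
\item If $S'$ is known non-causally, let $A=S'$ and $Z=Y$.
\end{itemize}
In the cases solved in \cite{kwt}, a stopping time of the receiver is automatically recognized by the transmitter, so Definition~\ref{def:code} adds no constraint. One of those cases shows the whole state sequence to both parties in advance. Our results apply to it with $A=B=S$, because each converse below holds fixed all states after the time under consideration.

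For a triple $(a,x,u)$, let $\Gamma_{axu}$ be the bipartite graph, without isolated vertices, whose edges are the pairs $(z,r)$ with $K(z,r|a,x,u)>0$. Its two sides are denoted by $\cZ_{axu}$ and $\cR_{axu}$, and the set of neighbors of $z$ by $\cR_{axu}(z)$. A connected component is identified with its vertex set. Given the triple, the component that contains $(Z,R)$ is the G\'acs--K\"orner common part \cite{gk} of the two observations.

A letter $r$ is \emph{avoidable at $u$} if for every $a'$ there is an $x'$ with $r\notin\cR_{a'x'u}$.

\subsection{Main Results and Paper Outline}

Section~\ref{sec:pos} characterizes the channels $K$ with $\Cvl>0$ (Theorem~\ref{thm:pos}). This contains the three positivity criteria of \cite[Thm.~2]{kwt} and proves that the sufficient condition of \cite[Thm.~5]{kwt} is necessary. It also shows that, once feedback is noisy, non-causal state information can give positive capacity where causal information cannot.

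Section~\ref{sec:value} determines $\Cvl$ and $\Cbl$ under uncoded feedback, assuming that the components of the graphs $\Gamma_{ax}$ are complete bipartite and that $R$ reveals $A$ (Theorem~\ref{thm:value}). This covers seven of the eight capacities found in \cite[Thm.~2]{kwt}; the exception is non-causal information at the encoder alone.

Section~\ref{sec:dec} evaluates the formula when only the decoder knows the state, and answers in the negative a question from \cite[Sec.~V-B]{kwt}. Section~\ref{sec:concl} lists what remains open.

\section{Zero-Error Capacity: Positivity}\label{sec:pos}

Massey \cite{massey} calls an output that is impossible for some input a \emph{disprover} for that input. Following his ideas, Asadi and Devroye \cite{ad} obtained positive zero-error rates over independent forward and backward DMCs that both have disprovers. In their scheme the parties do not finish a message simultaneously. Simultaneous termination is the issue in the coordinated attack problem \cite{hm}, and the indistinguishability argument used there is the model for Lemma~\ref{lem:comp} below. Bracher and Lapidoth \cite{bl} showed, for fixed-length codes with noiseless feedback, that non-causal state information may have to be exploited over several slots to convey one bit. Our construction also uses several slots.

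The theorem has three conditions. Informally, the first lets the receiver become certain of the message, the second lets the transmitter become certain that this has happened, and the third lets them stop together.

\begin{theorem}\label{thm:pos}
$\Cvl>0$ if and only if all three of the following hold.
\begin{itemize}
\item[(P1)] For some $(a,x,u)$, some $r\in\cR_{axu}$ is avoidable at $u$.
\item[(P2)] Either (a) holds, or both (b) and (c) hold:
\begin{itemize}
\item[(a)] there are $a,x,u,u'$ and $z\in\cZ_{axu}\setminus\cZ_{axu'}$;
\item[(b)] there are $a,x,u$ and $z\in\cZ_{axu}$ such that every letter of $\cR_{axu}(z)$ is avoidable at $u$;
\item[(c)] there are $a,x$ and $z\in\bigcap_u\cZ_{axu}$ such that
\[
 \forall a'\ \ \exists x',u\quad \cR_{axu}(z)\cap\cR_{a'x'u}=\emptyset .
\]
\end{itemize}
\item[(P3)] Some $\Gamma_{axu}$ has a component $F$ that satisfies at least one of:
\begin{itemize}
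\item[(a)] $F\cap\cR_{ax'u}=\emptyset$ for some $x'$;
\item[(b)] $F\cap\cZ_{axu'}=\emptyset$ for some $u'$.
\end{itemize}
\end{itemize}
If one of the three fails, there is no zero-error code with $|\cM|\ge2$. A relaxed code with $|\cM|\ge2$ exists if and only if (P1) and (P2) hold.
\end{theorem}

The converse needs a lemma. Fix a state word $a^n$. A \emph{transmitter strategy} $f$ is a sequence of maps $z^{i-1}\mapsto x_i$, and a \emph{receiver strategy} $h$ is a sequence of maps $r^{i-1}\mapsto u_i$, where $1\le i\le n$. Let $\Gamma(f,h)$ be the bipartite graph, without isolated vertices, whose edges are the pairs $(z^n,r^n)$ of positive probability under $a^n,f,h$.

\begin{lemma}\label{lem:comp}
Suppose that (P3) fails. For all $a^n$ and all strategies $f,f',h,h'$, every component of $\Gamma(f,h)$ contains a word $r^n$ that is a vertex of $\Gamma(f',h)$ and a word $z^n$ that is a vertex of $\Gamma(f,h')$.
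\end{lemma}
\begin{IEEEproof}
See the Appendix.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:pos}]
\emph{Sufficiency.} A \emph{signal} consists of a frame length $k$, a receiver strategy for the frame, and a set $D\subseteq\cR^k$, with two properties:
\begin{enumerate}
\item For every state word in $\cA^k$, some transmitter strategy makes $R^k\in D$ impossible.
\item For one designated state word, there are a transmitter strategy, called the \emph{attempt}, and an event $\cE$ determined by $Z^k$, such that under the attempt $\cE$ has positive probability and implies $R^k\in D$.
\end{enumerate}
The signal is \emph{exact} if, under the attempt, $\cE$ is equivalent to $R^k\in D$.

A signal conveys a bit $m$ as follows. Divide time into frames. The transmitter makes the attempt in each frame whose index has parity $m$ and whose state word is the designated one. In all other frames it prevents $D$. The receiver decodes the parity of the first frame whose output lies in $D$. The transmitter stops after the first attempt in which $\cE$ occurs. Each frame of parity $m$ ends the protocol with the same probability $p>0$, so the expected length is at most $\lambda=2k/p$. This is a relaxed code.

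If the signal is exact, the two parties stop together. Since no state beyond the current frame is consulted, the protocol can then be repeated. It sends any $j$ bits in expected time at most $\lambda j$, and so $\Cvl\ge1/\lambda$. It remains to build a signal from (P1) and (P2), and an exact one when (P3) also holds.

Suppose first that (P2a) holds, and take $k=2$. The first slot uses the state and inputs of (P1). The second uses the state and transmitter input of (P2a), and the receiver sends $u$ if $R_1=r$ and $u'$ otherwise. Then $D=\{r\}\times\cR$ and $\cE=\{Z_2=z\}$ form a signal.

Suppose next that (P2b) holds with $(a_1,x_1,u_1,z_1)$ and (P2c) holds with $(a_2,x_2,z_2)$. Let $q=|\cU|$ and $N=\cR_{a_1x_1u_1}(z_1)$. The frame has two phases.
\begin{itemize}
\item The first phase has $q$ slots, in which the receiver sends $u_1$. Let $w$ be the word it receives.
\item The second phase has one slot for each map $\phi:N^q\to\cU$. In slot $\phi$ the receiver sends $\phi(w)$, or any fixed letter if $w\notin N^q$.
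\end{itemize}
Let $D$ consist of the outputs for which $w\in N^q$ and, for every $\phi$, the letter in slot $\phi$ lies in $\cR_{a_2x_2\phi(w)}(z_2)$. The designated state and the input of the attempt are $a_j$ and $x_j$ throughout phase $j$. The event $\cE$ is that the transmitter observes $z_j$ throughout phase $j$, for $j=1,2$. Property 2 holds because $z_2\in\cZ_{a_2x_2u}$ for all $u$.

To check property 1, fix any state word. For the state in slot $\phi$, condition (P2c) supplies a pair $(x'_\phi,u_\phi)$. Sending $x'_\phi$ in that slot rules out every element of $D$ with $\phi(w)=u_\phi$. Call $w\in N^q$ a \emph{survivor} if $\phi(w)\ne u_\phi$ for all $\phi$. There are fewer than $q$ survivors, since any $q$ distinct words are mapped onto $\cU$ by some $\phi$. The survivors depend only on the state word, so the transmitter knows them before the frame begins. In slot $j$ of the first phase it avoids the $j$th letter of the $j$th survivor, if there is one; this is possible by (P2b). No element of $D$ can then occur.

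We now make the signal exact. Under (P3b), use the two-slot frame above with the letters $a,x,u,u'$ of (P3b) in the second slot, and put
\[
 D=\{r\}\times(F\cap\cR),\qquad \cE=\{Z_2\in F\}.
\]
If $R_1\neq r$, then $u'$ is sent and $Z_2\notin F$. If $R_1=r$, then $Z_2\in F$ is equivalent to $R_2\in F$. Thus the signal is exact.

Under (P3a), append to any signal one slot with designated state $a$ and receiver input $u$. In this slot the attempt sends $x$ if $\cE$ has occurred and $x'$ otherwise. Then $R_{k+1}\in F$ holds exactly when $\cE$ has occurred and $Z_{k+1}\in F$. Hence $D\times(F\cap\cR)$ and $\cE\cap\{Z_{k+1}\in F\}$ form an exact signal.

\emph{Necessity.} Take a relaxed code with two messages called $0$ and $1$; every zero-error code is also a relaxed code. Choose $n$ with $\prob[\tau=n\,|\,M=0]>0$. There is a value of $A_{n+1}^\infty$ conditionally on which this probability is still positive and the almost sure requirements of Definition~\ref{def:code} still hold. Fix it. Only finitely many runs of length $n$ remain, and we call a run \emph{possible} if it has positive conditional probability.

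Choose a possible run $(a^n,x^n,u^n,z^n,r^n)$ of message $0$ with $\tau=n$. Call a word of $\cR^n$ \emph{accepting} if on that word the receiver outputs $0$ by time $n$. Every word that is jointly possible with message $0$ and $(a^n,z^n)$ is accepting, because the transmitter stops at time $n$. No accepting word is possible under message $1$, whatever the state word.

Suppose that (P1) fails. Then for each $i$ there is a state $a_i'$ with $r_i\in\cR_{a_i'x'u_i}$ for all $x'$. Send message $1$ under the state word $(a'_1,\ldots,a'_n)$. By induction on $i$, the word $r^i$ is possible: after $r^{i-1}$ the receiver sends $u_i$, and $r_i$ can follow whatever the transmitter sends. As $r^n$ is accepting, this is a contradiction.

Suppose that (P2) fails. As (P2a) fails, $z_i\in\cZ_{a_ix_iu}$ for all $u$. Consequently every word $\tilde r^n$ with
\begin{equation}\label{eq:tree}
 \tilde r_i\in\cR_{a_ix_i\tilde u_i}(z_i),\qquad \tilde u_i=h_i(\tilde r^{i-1}),\quad 1\le i\le n,
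\end{equation}
is jointly possible with message $0$ and $(a^n,z^n)$, and so is accepting. If (P2b) fails, we can successively choose $\tilde r_i$ in \eqref{eq:tree} that is not avoidable at $\tilde u_i$. The preceding paragraph, applied to $\tilde r^n$, gives a contradiction.

If instead (P2c) fails, choose for each $i$ a state $a_i'$ such that
\[
 \cR_{a_ix_iu}(z_i)\cap\cR_{a_i'x'u}\neq\emptyset\quad\text{for all }x',u .
\]
Send message $1$ under these states. In slot $i$, pick $\tilde r_i$ in this intersection for the current inputs $x',u$, together with any transmitter observation adjacent to it in $\Gamma_{a_i'x'u}$. This produces a possible run of message $1$ that satisfies \eqref{eq:tree}, again a contradiction.

Finally, suppose that both parties recognize $\tau$ and that (P3) fails. Let $f$ and $f'$ be the strategies of messages $0$ and $1$ under $a^n$, and let $h$ be the receiver's strategy. On the edges of $\Gamma(f,h)$, the indicator of $\{\tau=n\}$ is a function of either endpoint. It is therefore constant on components, and equals one on the component of $(z^n,r^n)$. All receiver words in that component are accepting. By Lemma~\ref{lem:comp}, one of them is possible under message $1$, which is a contradiction.
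\end{IEEEproof}

With noiseless output feedback the three conditions merge into one.

\begin{corollary}\label{cor:two}
Consider an SD-DMC with noiseless feedback of $Y$. Let the encoder know a function $A$ of the state, causally or non-causally, and let the decoder know a function $B$ of the state. Write $W(y,b|x,a)$ for the law of $(Y,B)$ given the input $x$ and $A=a$. Then $\Cvl>0$ if and only if there are $a,x,y$ with $\sum_bW(y,b|x,a)>0$ such that
\begin{equation}\label{eq:two}
 \forall a'\ \ \exists x'\ \ \forall b\quad W(y,b|x,a)\,W(y,b|x',a')=0 .
\end{equation}
Otherwise there is not even a relaxed code with two messages.
\end{corollary}
\begin{IEEEproof}
In the non-causal model $|\cU|=1$, so (P2a) fails, and (P2c) is the stated condition. This proves necessity in both models, since causal codes are also non-causal codes. Conversely, under \eqref{eq:two} the set $D=\cR_{ax}(y)$ and the event $\cE=\{Y=y\}$ form an exact signal with one slot. The resulting protocol consults only the current state, so it is causal.
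\end{IEEEproof}

\begin{remark}
If $|\cA|=1$, then (P3a) implies (P2b) and (P2c) unless (P2a) holds, and (P3b) implies (P2a). The criterion is then just (P1) and (P3). For independent forward and backward DMCs, as in \cite{ad}, each $\Gamma_{xu}$ is complete bipartite. Simultaneous termination is therefore possible exactly when the forward link has a reachable disprover and at least one of the two links has two inputs with no common output.
\end{remark}

Corollary~\ref{cor:two} extends the observation in \cite[Rem.~2]{kwt} that causal and non-causal information lead to the same criterion. Noise in the feedback destroys this equivalence.

\begin{example}
Let the inputs be $0,1$ and the outputs $0,1,2$. In state $s_1$ the output equals the input. In state $s_0$, input $0$ can produce $0$ or $1$, and input $1$ can produce all three outputs. The decoder has no state information, and the output is fed back through an erasure channel with erasure probability in $(0,1)$.

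Suppose that the encoder knows the states non-causally. The output $2$ is avoidable, and the transmitter may see it unerased, which gives (P1), (P2b), and (P2c). The state $s_1$ gives (P3a). Hence $\Cvl>0$.

Suppose now that it knows them causally. For each Shannon strategy, the observation ``erasure in state $s_0$'' is adjacent to every output that the strategy can produce. Each graph is thus connected and contains the output $0$. So (P3) fails and $\Cvl=0$.
\end{example}

\section{Zero-Error Capacity: The Exact Value}\label{sec:value}

The capacities in \cite{kwt} are attained by a scheme of Han and Sato (see \cite[Sec.~III]{kwt}), in which the transmitter checks the receiver's tentative decision. That check is not available here. We combine Ahlswede's method of resolving the uncertainty left by one block in the next \cite{ahlswede} with the graph colorings of zero-error source coding with side information \cite{witsenhausen,koulgi}.

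For a graph $G$ on a set $\cV$, two distinct words of $\cV^n$ are adjacent in $G^n$ if their letters are equal or adjacent in every position. For a distribution $\mu$ on $\cV$, let $G^n_{\mu,\delta}$ be the subgraph induced by the words whose type is within $\ell_1$-distance $\delta$ of $\mu$. With $\chi$ the chromatic number and $\alpha$ the independence number, put
\begin{align*}
 \Hb(G,\mu)&=\lim_{\delta\downarrow0}\limsup_{n\to\infty}\tfrac1n\log\chi(G^n_{\mu,\delta}),\\
 C(G,\mu)&=\lim_{\delta\downarrow0}\limsup_{n\to\infty}\tfrac1n\log\alpha(G^n_{\mu,\delta}).
\end{align*}
These are the complementary graph entropy \cite{kl} and the capacity of $G$ relative to $\mu$ \cite{ck}; see \cite{clr} for a recent account. Marton \cite{marton} proved that
\begin{equation}\label{eq:marton}
 C(G,\mu)+\Hb(G,\mu)=H(\mu).
\end{equation}

Two more facts follow from the definition. First, $C(G,\cdot)$ is upper semicontinuous, because $G^n_{\nu,\delta}$ is an induced subgraph of $G^n_{\mu,2\delta}$ when $\|\nu-\mu\|_1\le\delta$. Second, an independent set $I$ of words of length $n$ and type $\nu$ satisfies
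\begin{equation}\label{eq:power}
 |I|\le2^{nC(G,\nu)},
\end{equation}
because its Cartesian powers are independent sets of the same type.

In this section the feedback is uncoded, and we assume:
\begin{itemize}
\item[(H1)] Every component of every $\Gamma_{ax}$ is complete bipartite.
\item[(H2)] $\cR_{ax}\cap\cR_{a'x'}=\emptyset$ whenever $a\ne a'$.
\end{itemize}
Hypothesis (H1) holds if $Z$ is a function of $(A,X,R)$, and also if $R$ is a function of $(A,X,Z)$, since the components are then stars. Hypothesis (H2) is void if $|\cA|=1$. With noiseless output feedback, both hold whenever the encoder's state information is a function of the decoder's. They also hold when the decoder's information is a function of the encoder's and the latter is causal or strictly causal.

A \emph{cell} of $(a,x)$ is the receiver side of a component of $\Gamma_{ax}$. The cells of $(a,x)$ partition $\cR_{ax}$, and the transmitter learns from $Z$ the cell $N$ that contains $R$. Let $V(N|a,x)$ be the probability of this cell. Define a graph $G$ on
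\[
 \cV=\{(a,x,N):N\text{ is a cell of }(a,x)\}
\]
by joining two distinct vertices when their cells intersect. For a distribution $\nu$ on $\cV$ let
\[
 \Phi(\nu)=H_\nu(X|A)-\Hb(G,\nu),
\]
and set
\begin{equation}\label{eq:cstar}
 C^*=\max_{P_{X|A}}\Phi(P_A\times P_{X|A}\times V).
\end{equation}
By \eqref{eq:marton}, $\Phi$ is upper semicontinuous, so the maximum is attained. Also $C^*\ge0$: for deterministic $P_{X|A}$ the support of the distribution is an independent set, which gives $\Hb=0$ and $\Phi=0$.

\begin{theorem}\label{thm:value}
Assume uncoded feedback, (H1), and (H2).
\begin{itemize}
\item[(a)] For every $\rho>C^*$ and every sequence of relaxed codes with $|\cM|\to\infty$,
\[
 \prob\big[\tau\le\rho^{-1}\log|\cM|\big]\to0 .
\]
\item[(b)] If $\Cvl>0$, then $\Cvl=C^*$.
\item[(c)] If for every $a$ there are $x,x'$ with $\cR_{ax}\cap\cR_{ax'}=\emptyset$, then $\Cbl=C^*$. Otherwise $\Cbl=0$.
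\end{itemize}
\end{theorem}

\begin{IEEEproof}
(a) Put $n=\lfloor\rho^{-1}\log|\cM|\rfloor$ and $\epsilon=(\rho-C^*)/2$. Let the encoder run for $n$ slots, even if $\tau<n$. Write $v_i=(A_i,X_i,N_i)$, and let $\hat\nu$ be the type of $v^n$. For each $(a,x,N)\in\cV$, the terms of
\[
 \sum_{i=1}^n\mathbf 1\{A_i=a,X_i=x\}\big(\mathbf 1\{N_i=N\}-V(N|a,x)\big)
\]
are martingale differences, bounded by one, for the filtration generated by $(M,A^\infty,Z^i)$. The sum therefore has second moment at most $n$. Together with the law of large numbers for $A^n$, this shows that the distance from $\hat\nu$ to the compact set of distributions $P_A\times P_{X|A}\times V$ tends to zero in probability. Upper semicontinuity gives
\begin{equation}\label{eq:typical}
 \prob[\Phi(\hat\nu)>C^*+\epsilon]\to0 .
\end{equation}

We next bound $\prob[\tau\le n,\hat\nu=\nu]$ for a fixed type $\nu$. The transmitter's observations can be generated by drawing $N_i$ from $V(\cdot|A_i,X_i)$ and setting $Z_i=\omega_i(v_i)$. Here the $\omega_i:\cV\to\cZ$ are independent random tables drawn in advance, and $\omega_i(v)$ has the conditional law of $Z$ given $v$. Condition on $\omega^n$ and on $A^\infty=a^\infty$, the latter outside the null set on which the code may fail. Then $X_i$ is a function of $(M,v^{i-1})$, and $\{\tau\le n\}$ is determined by $(M,v^n)$.

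Take two distinct pairs $(m,v^n)$ and $(\tilde m,\tilde v^n)$, each of positive conditional probability and each with $\tau\le n$. We claim that
\begin{equation}\label{eq:sep}
 N_i\cap\tilde N_i=\emptyset\quad\text{for some }i\le n.
\end{equation}
If $m=\tilde m$, consider the first position where the words differ. The states and inputs agree there, so the two cells are distinct members of one partition. If $m\ne\tilde m$ and \eqref{eq:sep} fails, choose $r_i\in N_i\cap\tilde N_i$ for every $i$. By (H1), the word $r^n$ has positive probability jointly with either transmitter history. On this word the receiver would have to output both $m$ and $\tilde m$ by time $n$. This proves the claim.

The pairs with $\tau\le n$ and type $\nu$ thus correspond one-to-one to the words of an independent set $I$ in $G^n$, all with state word $a^n$. For each distinct rearrangement of $a^n$, take one correspondingly permuted copy of $I$. By (H2), the union of these copies is independent. There are at least $(n+1)^{-|\cA|}2^{nH_\nu(A)}$ copies, so \eqref{eq:power} yields
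\[
 |I|\le(n+1)^{|\cA|}\,2^{n(C(G,\nu)-H_\nu(A))}.
\]
Each pair has conditional probability
\[
 \frac1{|\cM|}\prod_{i=1}^nV(N_i|a_i,x_i)\le\frac{2^{-nH_\nu(N|A,X)}}{|\cM|}.
\]
Multiplying the two bounds, using \eqref{eq:marton}, and removing the conditioning, we obtain
\[
 \prob[\tau\le n,\hat\nu=\nu]\le(n+1)^{|\cA|}\,\frac{2^{n\Phi(\nu)}}{|\cM|}.
\]
The sum over the types with $\Phi(\nu)\le C^*+\epsilon$ is at most $(n+1)^{|\cA|+|\cV|}2^{-n\epsilon}$. With \eqref{eq:typical}, this proves (a).

(b) Part (a) gives $\mathbb E[\tau]\ge(1-o(1))\rho^{-1}\log|\cM|$ for every $\rho>C^*$, so $\Cvl\le C^*$. Suppose that $\Cvl>0$. The proof of Theorem~\ref{thm:pos} provides an auxiliary protocol that sends any $j$ bits without error, with a common stopping time of mean at most $\lambda j$.

Let $\mu=P_A\times P_{X|A}\times V$ attain \eqref{eq:cstar}, fix $0<\epsilon<C^*/2$, and put
\[
 k_1=\lfloor n(H_\mu(X|A)-\epsilon)\rfloor,\quad
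 k_2=\lceil n(\Hb(G,\mu)+\epsilon)\rceil .
\]
Choose $\delta>0$ such that, for all large $n$, the graph $G^n_{\mu,\delta}$ has a proper coloring by strings of $k_2$ bits.

Call $a^n$ typical if its type is within $n^{-1/3}$ of $P_A$. For each typical $a^n$, round $P_{X|A}$ to a conditional type. For large $n$ the resulting conditional type class has at least $2^{k_1}$ input words, and we assign distinct ones to the strings of $k_1$ bits. A block of $n$ slots carries such a string by the assigned word, or by an arbitrary word if $a^n$ is not typical.

Call a block \emph{good} if $a^n$ is typical and $v^n$ is a vertex of $G^n_{\mu,\delta}$. The transmitter knows $v^n$ at the end of the block, so it knows whether the block is good. By the law of large numbers, a block is good with probability at least $1-\epsilon_n$, where $\epsilon_n\to0$ does not depend on the string.

The output $r^n$ of a good block and the color of $v^n$ determine the string. Indeed, the vertices of $G^n_{\mu,\delta}$ with $r_i\in N_i$ for all $i$ form a clique that contains $v^n$, and only one of them has the given color.

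Send a message of $L(k_1-k_2)$ bits in $L$ blocks. Each block carries $k_1-k_2$ new message bits and the color of the previous block. Zeros replace that color in the first block and after a bad block. Then use the auxiliary protocol to say whether all blocks were good. If they were, use it again to send the color of the last block; the receiver decodes the blocks from last to first. If they were not, use it to send the entire message.

This code never errs, and both parties recognize its end. Its expected length is at most
\[
 Ln+\lambda(1+k_2)+L\epsilon_n\cdot\lambda Lk_1 .
\]
Letting $n\to\infty$ gives
\[
 \Cvl\ge\frac{L(C^*-2\epsilon)}{L+\lambda(\Hb(G,\mu)+\epsilon)} .
\]
Now let $L\to\infty$ and $\epsilon\to0$.

(c) Under the stated condition and (H2), a single slot carries one bit without error. With this as the auxiliary protocol, the code in (b) has bounded length, so $\Cbl=C^*$.

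Otherwise there is a state $a$ in which every two inputs have a common output. Suppose that $\tau\le n$ always, and consider the event $A^n=(a,\ldots,a)$, which has positive probability. Given two messages and the later states, choose in each slot an output common to their two current inputs, together with a compatible observation for each of the two runs. The resulting word $r^n$ is possible under both messages. Hence no bounded-length code has two messages.
\end{IEEEproof}

\begin{remark}
If the transmitter sees $R$, every cell is a single letter and $G$ is a disjoint union of cliques, one for each output. Then $\Hb(G,\mu)=H(X|R)$ and $C^*=\max I(X;R|A)$. This is how the vanishing-error capacities in \cite[Thm.~2]{kwt} arise from \eqref{eq:cstar}.
\end{remark}

\section{State Information at the Decoder Only}\label{sec:dec}

Now let $|\cA|=1$, $Z=Y$, and $R=(Y,S)$. The vanishing-error capacity is $C_\downarrow=\max_{P_X}I(X;Y|S)$ \cite[Sec.~V-A]{kwt}. The vertices of $G$ can be identified with the pairs $(x,y)$ for which $\sum_sQ(s)W(y|x,s)>0$. The graph is a disjoint union of graphs $G_y$, one for each output, where $x\ne x'$ are adjacent in $G_y$ if $W(y|x,s)W(y|x',s)>0$ for some $s$.

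\begin{theorem}\label{thm:dec}
Consider an SD-DMC with noiseless output feedback whose state is known only to the decoder.
\begin{itemize}
\item[(a)] $\Cvl>0$ if and only if there are $x,x',y$ such that $W(y|x,s)>0$ for some $s$ and
\[
 W(y|x,s)\,W(y|x',s)=0\quad\text{for all }s.
\]
\item[(b)] Each of $\Cvl$ and $\Cbl$, if positive, equals
\[
 C^*=\max_{P_X}\big\{H(X)-\Hb(G,P_{XY})\big\}.
\]
\item[(c)] If every $G_y$ is perfect, and in particular if $|\cX|\le4$ or $|\cS|\le4$, then
\begin{equation}\label{eq:single}
 C^*=\max_{P_X}\ \min_{P_{J|XY}}I(X;J),
\end{equation}
where $J$ is a random clique of $G$ that contains $(X,Y)$.
\item[(d)] Let $\cX=\{0,1\}$ and $\Cvl>0$. Then $\Cvl=C_\downarrow$ if and only if, for every $y$, the vectors $(W(y|0,s))_{s}$ and $(W(y|1,s))_{s}$ are orthogonal or proportional.
\end{itemize}
\end{theorem}

\begin{IEEEproof}
Part (a) is Corollary~\ref{cor:two} with $A$ constant and $B=S$. Part (b) follows from Theorem~\ref{thm:value}.

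(c) A disjoint union of perfect graphs is perfect. For a perfect graph, the results of \cite{cklms} give
\[
 \Hb(G,\mu)=H(\mu)-\min I(v;J),
\]
where $v\sim\mu$ and the minimum is over random cliques $J$ containing $v$. Here $v=(X,Y)$, and $J$ determines $Y$. Thus $I(X,Y;J)=I(X;J)+H(Y|X)$, and \eqref{eq:single} follows.

By the strong perfect graph theorem \cite{spgt}, an imperfect graph contains an induced cycle of length $2k+1\ge5$ or the complement of one. This is impossible in $G_y$ if $|\cX|\le4$. Moreover, the edges of any induced subgraph of $G_y$ are covered by $|\cS|$ cliques, one for each state. The cycle needs $2k+1$ cliques. Its complement has $(2k+1)(k-1)$ edges and clique number $k$, so it needs at least $2(2k+1)/k>4$ cliques. Both are therefore excluded if $|\cS|\le4$.

(d) Every component of $G$ is now a vertex or an edge. A clique determines its component, so by data processing the minimum in \eqref{eq:single} is attained when $J$ is the component of $(X,Y)$. This $J$ is a function of $(Y,S)$, because $(Y,S)$ determines $X$ when $G_Y$ has no edge. Hence
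\[
 I(X;J)\le I(X;Y,S)=I(X;Y|S).
\]
For $P_X$ of full support, equality holds exactly when $X$ and $S$ are independent given $Y=y$ for every $y$ such that $G_y$ is an edge. That is, the two vectors must be proportional whenever they are not orthogonal.

If they are, the two informations agree for all $P_X$, and $C^*=C_\downarrow$. If they are not, take a maximizer of $I(X;J)$. It has full support since $C^*>0$, and the strict inequality gives $C^*<C_\downarrow$.
\end{IEEEproof}

The condition in (a) is equivalent to the one proved sufficient in \cite[Thm.~5]{kwt}; the new part is its necessity. By Corollary~\ref{cor:two} and Theorem~\ref{thm:value}(a), allowing relaxed codes changes neither this condition nor the value of $\Cvl$.

\begin{example}[$0<\Cvl<C_\downarrow$]
Take the binary channel of \cite[Ex.~1]{kwt}. In state $s_0$ it turns a $1$ into a $0$ with probability $p\in(0,1)$ and never alters a $0$. In state $s_1$ it is noiseless. The output $1$ satisfies (a). For the output $0$, the vectors in (d) are $(1,1)$ and $(p,0)$, so $\Cvl<C_\downarrow$. Here $J$ is equivalent to $Y$. Thus $\Cvl$ is the Shannon capacity of the Z-channel with crossover probability $pQ(s_0)$, just as if the decoder did not know the state.
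\end{example}

The last example shows that a graph quantity cannot be avoided in (b).

\begin{example}[$0<\Cbl<C_\downarrow$]
Let $W_0$ be a DMC with output alphabet $\mathbb Z_q$ whose confusability graph $G_0$ is not complete. Let $S$ be uniform on $\mathbb Z_q$, and let $W(y|x,s)=W_0(y-s|x)$. The condition in Theorem~\ref{thm:value}(c) holds, $Y$ is uniform and independent of $X$, and $G$ consists of $q$ copies of $G_0$.

A set of words $(x^n,y^n)$ is independent in $G^n$ exactly when its section at each $y^n$ is independent in $G_0^n$. Since almost all $y^n$ are jointly typical with a given typical $x^n$, it follows that $C(G,P_{XY})=\log q+C(G_0,P_X)$. By \eqref{eq:marton},
\[
 \Cvl=\Cbl=\max_{P_X}C(G_0,P_X),
\]
which is the Shannon capacity of the graph $G_0$ \cite{shannon56,clr}. A general evaluation of $C^*$ would therefore evaluate the Shannon capacity of every graph.

For the five-letter noisy typewriter with transition probabilities $1/2$, Lov\'asz's theorem \cite{lovasz} gives $\Cbl=\frac12\log5$, whereas $C_\downarrow=\log\frac52$. This answers the question in \cite[Sec.~V-B]{kwt} of whether $\Cbl>0$ forces $\Cbl=C_\downarrow$. The channel has five inputs and five states. Its cliques have at most two vertices, so the right side of \eqref{eq:single} is at least $\log\frac52$. The number four in (c) is thus best possible.
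\end{example}

\section{Concluding Remarks and Further Work}\label{sec:concl}

Whether error-free variable-length communication is possible over $K$ can be read from its zero pattern by a finite test. Under uncoded feedback with (H1) and (H2), the capacity, when positive, is the largest difference between the conditional input entropy and the rate needed to remove the receiver's remaining doubt with certainty. The following questions are not answered here.
\begin{itemize}
\item What is the value of $\Cvl$ when the feedback is coded, or when (H1) or (H2) fails? Theorem~\ref{thm:pos} decides only positivity there. Special cases are solved in \cite{kwt,ad}.
\item What is the positivity criterion when a receiver that codes its feedback also has non-causal state information?
\item How do the results change for states with memory?
\end{itemize}

\appendix[Proof of Lemma~\ref{lem:comp}]

We prove both assertions together by induction on $n$, for all state words and all strategies. For $n=0$ each graph is a single edge joining the two empty words, and the claim is trivial.

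Let $n\ge1$, and let $x$ and $u$ be the first inputs of $f$ and $h$. Write $f^z$ and $h^r$ for the strategies in slots $2,\ldots,n$ after the first observations $z$ and $r$. For each edge $(z,r)$ of $\Gamma_{a_1xu}$, the edges of $\Gamma(f,h)$ that begin with $(z,r)$ form a copy of $\Gamma(f^z,h^r)$.

Fix a component $E$ of $\Gamma(f,h)$. Say that $E$ \emph{covers} $(z,r)$ if it contains an edge that begins with $(z,r)$. In that case it contains the copy of an entire component $E'$ of $\Gamma(f^z,h^r)$.

Suppose that $E$ covers $(z,r)$ and that $(\tilde z,r)$ is also an edge of $\Gamma_{a_1xu}$. By the induction hypothesis, $E'$ contains a receiver word $\mathbf r$ that lies on an edge $(\tilde{\mathbf z},\mathbf r)$ of $\Gamma(f^{\tilde z},h^r)$. Then $(\tilde z\tilde{\mathbf z},r\mathbf r)$ is an edge of $\Gamma(f,h)$ with the endpoint $r\mathbf r$ in $E$. So $E$ covers $(\tilde z,r)$. In the same way, the other half of the induction hypothesis shows that $E$ covers every edge $(z,\tilde r)$ of $\Gamma_{a_1xu}$. Hence $E$ covers all edges of some component $F$ of $\Gamma_{a_1xu}$.

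Let $x'$ be the first input of $f'$. Since (P3a) fails, there is a letter $r\in F\cap\cR_{a_1x'u}$. Choose an edge $(z,r)$ of $\Gamma_{a_1xu}$ and an edge $(z',r)$ of $\Gamma_{a_1x'u}$. As $E$ covers $(z,r)$, it contains the copy of a component of $\Gamma(f^z,h^r)$. By the induction hypothesis, that component contains a receiver word $\mathbf r$ that is a vertex of $\Gamma((f')^{z'},h^r)$. The word $r\mathbf r$ lies in $E$ and is a vertex of $\Gamma(f',h)$, which is the first assertion.

The second follows by exchanging the roles of the two parties and using the failure of (P3b). \hfill\IEEEQED

\end{document}
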